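# Tree-compositions and weighted separating families

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frank and Király proved that a crossing family separating $T$ from its complement $S$ contains a tree-composition. We show how far this extends to non-negative crossing submodular weights. With $m=\min\{|S|,|T|\}$, the lightest tree-composition is at most $\lceil m/2\rceil$ times as heavy as any separating family, and a construction on the hypercube gives the factor $m/4$. We also determine the exact worst case in terms of the weights of the members. For $k$-edge-connected orientations of undirected graphs there is no loss, which gives a min-max formula without trees. In the unweighted case, the sets of pairs to which the theorem extends on every ground set are exactly the interval orders.

## 1 Introduction

Tree-compositions were introduced by Frank [4] to describe the full truncation of a crossing submodular function. Frank and Király [5] identified them with the minimal cross-free separating families, and showed that every separating crossing family contains one. Applied to the tight sets of a base, this yields their optimality certificates for truncations and orientations.

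It is natural to ask what remains true if the separating sets are only nearly tight. Equivalently, can cross-freeness be dropped from the formula for the full truncation, at least up to a constant factor? Our main result, Theorem 2.1, shows that it cannot: the worst-case loss is of order exactly $\min\{|S|,|T|\}$. Theorem 2.7 gives the exact bound in terms of the weights of the members. In Section 3 we return to the unweighted theorem and determine which other sets of pairs can replace $S\times T$. In Section 4 we show that cross-freeness can be dropped completely from the formula of [5] for $k$-edge-connected orientations. For the weight $\rho-k$ in a general $k$-edge-connected digraph it cannot.

The closest earlier work on the weighted question comes from circuit complexity. Razborov [9] compared the rank of a matrix with the ranks of submatrices covering it. Pitassi and Robere [7] found examples where the ratio is exponential in the number of submatrices. When the complements of the separating sets are light as well, Razborov [10] proved a bound linear in the number of sets (see also [8]). We also use rank functions. However, matrices with rows indexed by $T$ and columns by $S$ cannot give a ratio above $m/\log_2(m+1)$ (Remark 2.9). To reach the order $m$, we assign a whole induced matching of rows to each element of $T$.

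Three questions are not settled here. The constant in Theorem 2.1 is determined only up to a factor of about two. In terms of $|S|+|T|$, our bounds differ by a logarithmic factor. For $k$-edge-connected digraphs we give a lower bound but no constant upper bound.

### 1.1 Definitions

Let $V$ be a finite set. Except in Section 3, $\{S,T\}$ is a partition of $V$ into two non-empty parts. Sets $X,Y\subseteq V$ **cross** if none of $X\cap Y$, $X-Y$, $Y-X$ and $V-(X\cup Y)$ is empty. A family is **crossing** if it contains the union and the intersection of any two crossing members. It is **cross-free** if no two members cross. A **$t\overline s$-set** contains $t$ and avoids $s$. A family is **separating** if it has a $t\overline s$-set for all $s\in S$, $t\in T$.

Take a directed tree on $U_S\cup U_T$ with all arcs going from $U_S$ to $U_T$, and a map $\varphi$ sending $S$ onto $U_S$ and $T$ onto $U_T$. For each arc, delete it and take the preimage of the component containing its head. These sets form a **tree-composition**. It covers the elements of $S$ the same number $\Delta$ of times, and those of $T$ exactly $\Delta+1$ times.

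**Theorem 1.1** ([5, Theorem 2.1]). *The tree-compositions are the minimal cross-free separating families. Every separating crossing family contains one.*

For a vector or a set function we write $\tilde x(X)=\sum_{v\in X}x(v)$ and $h(\mathcal F)=\sum_{X\in\mathcal F}h(X)$, respectively. A function $h:2^V\to\mathbb R\cup\{\infty\}$ is **(crossing) submodular** if $h(X)+h(Y)\ge h(X\cap Y)+h(X\cup Y)$ for all (crossing) $X,Y$. A **weight function** is a non-negative crossing submodular function with $h(\emptyset)=h(V)=0$. The standard example is the slack $b-\tilde x$ of a base $x$ of a crossing submodular function $b$.

For a weight function $h$, let
$$B(h)=\{x\in\mathbb R^V:\tilde x(V)=0,\ \tilde x\le h\},\qquad h^\downarrow(X)=\sup\{\tilde x(X):x\in B(h)\}.$$
The function $h^\downarrow$ is the **full truncation** of $h$. As $0\in B(h)$, we have $0\le h^\downarrow\le h$. Let $\tau(h)$ be the minimum of $h(\mathcal T)$ over all tree-compositions $\mathcal T$.

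**Theorem 1.2** ([4]; see [5, Section 1.1 and Theorems 3.1, 3.2]). *For every weight function $h$, the function $h^\downarrow$ is submodular and $\tau(h)=h^\downarrow(T)$. If $h$ is submodular, then $h^\downarrow=h$.*

The sets of weight zero form a crossing family. Thus, by Theorem 1.1, a separating family of weight zero forces $\tau(h)=0$.

In a graph, $d(X)$ is the number of edges with exactly one end in $X$, and $i(X)$ is the number with both ends in $X$. In a digraph, $\rho(X)$ and $\delta(X)$ count the arcs entering and leaving $X$. A digraph is **$k$-edge-connected** if $\rho(X)\ge k$ for all $\emptyset\ne X\subsetneq V$. A matching is **induced** if the nodes covered by it induce no further edge.

## 2 The main result

**Theorem 2.1.**

(a) *Let $h$ be a weight function, $\mathcal F$ a separating family and $m=\min\{|S|,|T|\}$. Then*
$$\tau(h)\le\lceil m/2\rceil\,h(\mathcal F).$$

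(b) *For every $m\ge3$ there are sets $S,T$ with $|S|\ge|T|=m$, an integer-valued submodular weight function $h$ and a separating family $\mathcal F$ such that*
$$\tau(h)\ge\frac m4\,h(\mathcal F)>0.$$

**Proof:** For $A\subseteq T$ and $B\subseteq S$ put
$$r(A,B)=\min\{h^\downarrow(X):A\subseteq X\subseteq V-B\}.$$
This function is monotone in both arguments and vanishes if $A$ or $B$ is empty. Moreover $r(T,S)=\tau(h)$, and $r(A,B)\le h(X)$ whenever $A\subseteq X\subseteq V-B$.

**Claim 2.2.** *We have $r(A\cup A',B)\le r(A,B)+r(A',B)$ and $r(A,B\cup B')\le r(A,B)+r(A,B')$.*

**Proof:** Let $X$ and $X'$ attain the two minima on the right. Since $h^\downarrow$ is submodular and non-negative, its values on $X\cup X'$ and on $X\cap X'$ are both at most $h^\downarrow(X)+h^\downarrow(X')$. Use the union for the first inequality and the intersection for the second. □

The roles of the two arguments are symmetric, so in proving (a) we may assume $|T|=m$. By Claim 2.2 it suffices to show that $r(A,S)\le h(\mathcal F)$ when $1\le|A|\le2$.

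Let $\mathcal F_A$ consist of the members containing $A$, and let $B=\bigcup_{X\in\mathcal F_A}(S-X)$. Then $r(A,B)\le h(\mathcal F_A)$. If $|A|=1$, then $B=S$ and we are done.

Suppose $A=\{t,t'\}$, and let $\mathcal F_t$ consist of the members meeting $A$ in exactly $\{t\}$. Every $s\in S-B$ is avoided by a member of $\mathcal F_t$, so $r(\{t\},S-B)\le h(\mathcal F_t)$. The same holds for $t'$. The three subfamilies are disjoint, hence
$$r(A,S)\le h(\mathcal F_A)+h(\mathcal F_t)+h(\mathcal F_{t'})\le h(\mathcal F).$$
This proves (a).

For (b) we use the following standard source of submodular functions (see [11]).

**Lemma 2.3.** *Let $M$ be a real matrix with column set $S$, each row of which is assigned to an element of $T$. Let $h_M(X)$ be the rank of the submatrix formed by the rows assigned to $X\cap T$ and the columns in $S-X$. Then $h_M$ is a submodular weight function, and $\tau(h_M)=\operatorname{rank}M$.*

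**Proof:** Let $L_t\subseteq\mathbb R^S$ be the span of the rows assigned to $t$, and let $L_s$ be the coordinate axis of $s$. Then
$$h_M(X)=\dim\sum_{v\in X}L_v-|X\cap S|,$$
which is submodular. The rest follows from the definition and Theorem 1.2. □

Let $G=(U,E)$ be a simple graph, and let $E_t$ $(t\in T)$ be pairwise edge-disjoint induced matchings in it. Denote by $U_t$ the set of nodes covered by $E_t$. Put $S=E$. The matrix $M$ has a row, assigned to $t$, for each $f\in E_t$. Its entries are
$$M(f,e)=\begin{cases}1&\text{if $e$ and $f$ have a common node (including $e=f$),}\\0&\text{otherwise.}\end{cases}$$
Let $h=h_M$, and let $\mathcal F$ consist of the sets
$$X_u=\{t\in T:u\in U_t\}\cup\{e\in E:u\notin e\}\qquad(u\in U),$$
$$Y_t=\{t\}\cup\{e\in E:e\cap U_t\ne\emptyset\}\qquad(t\in T).$$

**Claim 2.4.** *The family $\mathcal F$ is separating, and $h(\mathcal F)\le|U|$.*

**Proof:** Let $t\in T$ and $e\in E$. If $e$ has an end $u\in U_t$, then $X_u$ is a $t\overline e$-set. Otherwise $Y_t$ is one.

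The columns of the submatrix of $Y_t$ are the edges disjoint from $U_t$, so $h(Y_t)=0$.

The columns of the submatrix of $X_u$ are the edges at $u$. Consider one of its rows, say $f\in E_t$ with $u\in U_t$. If $u\in f$, then the row consists of ones. If $u\notin f$, then it consists of zeros: an edge joining $u$ to an end of $f$ would be induced by $U_t$ without belonging to $E_t$. Thus $h(X_u)\le1$. □

Let $N$ be the node-edge incidence matrix of $G$. Observe that the rows of $M$ are distinct rows of $N^{\mathsf T}N-I$.

Now let $G$ be the cube on $U=\{0,1\}^p$, where $p=\lceil m/2\rceil\ge2$. For $1\le i\le p$ and $c\in\{0,1\}$, consider the node set
$$\Big\{x\in U:\sum_{j\ne i}x_j\equiv c\pmod 2\Big\}.$$
An edge of a direction other than $i$ has exactly one end in this set. Hence the set induces a matching of $2^{p-2}$ edges, all of direction $i$. These $2p$ induced matchings partition $E$. (This decomposition is known, see [3].) Take $m$ of them as the matchings $E_t$. Note that $|S|=p2^{p-1}\ge m$.

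**Claim 2.5.** *For the cube, $N^{\mathsf T}N-I$ is non-singular.*

**Proof:** Suppose $N^{\mathsf T}Nx=x\ne0$. Then $z=Nx$ is non-zero and $NN^{\mathsf T}z=z$. But $NN^{\mathsf T}$ is $pI$ plus the adjacency matrix of the cube. Its eigenvalues are the even numbers $2p-2j$ $(0\le j\le p)$, a contradiction. □

So the rows of $M$ are independent, and $\tau(h)=m2^{p-2}$. By Claim 2.4, $h(\mathcal F)\le2^p$. Finally, $h(\mathcal F)>0$ by (a). □

**Remark 2.6.** A linear loss does not need an exponentially large ground set. By [1], there is a constant $c>0$ such that, for infinitely many $n$, some $n$-node graph has $m\ge n^{c/\log\log n}$ edge-disjoint induced matchings with at least $cn$ edges each. Since $N^{\mathsf T}N$ has rank at most $n$, the same construction gives $\tau(h)\ge(cm-1)n$ and $h(\mathcal F)\le n$. Here $|V|=m^{O(\log\log m)}$.

### 2.1 Another bound

One might hope that Theorem 1.1 is stable at least when few of the separating sets have positive weight. The next theorem gives the exact dependence, which is exponential. The matrix in its proof is the classical example showing that a $0$-$1$ matrix covered by $q$ all-one rectangles can have rank $2^q-1$. The theorem shows that it is extremal among all weight functions.

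**Theorem 2.7.** *Let $h$ be a weight function and $\mathcal F$ a separating family whose non-zero weights are the real numbers $w_1\ge\dots\ge w_q>0$. Then*
$$\tau(h)\le w_1+2w_2+4w_3+\dots+2^{q-1}w_q.$$
*For every such sequence, equality holds for some submodular $h$ and some $\mathcal F$.*

**Proof:** List all members as $X_1,\dots,X_\ell$ in non-increasing order of weight. Let $r_j$ be the maximum of $r(A,B)$ over those $A\subseteq T$, $B\subseteq S$ for which $X_j,\dots,X_\ell$ include a $t\overline s$-set for all $t\in A$, $s\in B$. Then $r_1=\tau(h)$ and $r_{\ell+1}=0$. For such a pair $A,B$, Claim 2.2 gives
$$r(A,B)\le r(A\cap X_j,B-X_j)+r(A\cap X_j,B\cap X_j)+r(A-X_j,B).$$
The first term is at most $h(X_j)$. The set $X_j$ separates no pair of the other two terms, so each of them is at most $r_{j+1}$. Thus $r_j\le h(X_j)+2r_{j+1}$, and the inequality follows.

For equality, fix $1\le j\le q$. Let $T_j=\{t_P\}$ and $S_j=\{s_Q\}$, where $P$ and $Q$ run over the non-empty subsets of $\{1,\dots,j\}$. Let $M_j(P,Q)$ be $1$ if $P\cap Q\neq\emptyset$, and $0$ otherwise. Then
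$$M_j(P,Q)=\sum_{\emptyset\ne R\subseteq P\cap Q}(-1)^{|R|+1}.$$
Hence $M_j=KDK^{\mathsf T}$, where $K$ is the unitriangular inclusion matrix and $D$ is diagonal with entries $\pm1$. In particular, $M_j$ has rank $2^j-1$.

Take the sets $V_j=S_j\cup T_j$ disjoint, and let $S=\bigcup S_j$ and $T=\bigcup T_j$. With $w_{q+1}=0$, put
$$h(X)=\sum_{j=1}^q(w_j-w_{j+1})\,h_{M_j}(X\cap V_j).$$
For $1\le i\le q$, let $X_i$ meet $V_j$ in $\{t_P:i\in P\}\cup\{s_Q:i\notin Q\}$ if $j\ge i$, and in the empty set if $j<i$. For $j\ge i$ the corresponding submatrix of $M_j$ consists of ones, so $h(X_i)=w_i$.

For each pair $s\in S$, $t\in T$ not separated by these sets, add the member $\{t\}\cup(S-s)$. Its weight is zero, because $s$ and $t$ either lie in different sets $V_j$ or index a zero entry. The resulting family is separating, and
$$\tau(h)=h(T)=\sum_{j=1}^q(w_j-w_{j+1})(2^j-1)=\sum_{j=1}^q2^{j-1}w_j.\qquad\square$$

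**Corollary 2.8.** *On $n$ elements, every weight function and separating family satisfy $\tau(h)\le\frac{n+2}4h(\mathcal F)$. For $n=2^{q+1}-2$ there is an example with $\tau(h)\ge\frac{n}{2\log_2n}h(\mathcal F)>0$.*

**Proof:** The first statement follows from Theorem 2.1(a). For the second, use $M_q$ alone. It gives $\tau(h)=n/2$ and $h(\mathcal F)=q\le\log_2n$. □

**Remark 2.9.** For integer weights, Theorem 2.7 implies $\tau(h)\le2^{h(\mathcal F)}-1$. If a matrix has only one row for each element of $T$, then also $\tau(h_M)\le m$. Together these give $\tau(h_M)\le\frac{m}{\log_2(m+1)}h_M(\mathcal F)$. So no such matrix proves Theorem 2.1(b) for large $m$.

## 3 Separating other pairs

Let $H=(U,A)$ be a digraph without loops. A family on a ground set $V\supseteq U$ is **$H$-separating** if it has a $t\overline s$-set for every arc $st\in A$. Theorem 1.1 concerns the case $A=S\times T$.

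The digraph $H$ is an **interval order** if, for any two arcs $st$ and $s't'$, at least one of $st'$ and $s't$ is an arc. By [2], these are the digraphs representable by intervals of the line, an arc meaning "entirely to the left of".

**Theorem 3.1.** *The following are equivalent for a loopless digraph $H=(U,A)$.*

(i) *On every finite set $V\supseteq U$, every $H$-separating crossing family has a cross-free $H$-separating subfamily.*

(ii) *$H$ is an interval order.*

*If (ii) fails, then there is a counterexample to (i) with $|V-U|=2$.*

**Proof:** Suppose that $st,s't'\in A$ and $st',s't\notin A$. Then $s\ne s'$ and $t\ne t'$. Add two new elements $a,b$ to $U$. Let $\mathcal F$ consist of the $a\overline b$-sets $X$ satisfying
$$t\in X\Rightarrow s'\in X,\qquad t'\in X\Rightarrow s\in X.$$
This family is closed under union and intersection.

For an arc $uv$, take the member $\{a,t,s'\}$ if $v=t$, the member $\{a,t',s\}$ if $v=t'$, and the member $\{a,v\}$ otherwise. It avoids $u$, since $H$ is loopless and $s't,st'\notin A$. So $\mathcal F$ is $H$-separating.

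Every $t\overline s$-set of $\mathcal F$ avoids $t'$, and every $t'\overline{s'}$-set of $\mathcal F$ avoids $t$. Both contain $a$ and avoid $b$, so they cross. Hence (i) fails.

For the converse we adapt the construction in [5, Lemma 2.2]. Let $H$ be an interval order and $\mathcal F$ an $H$-separating crossing family. The sets $\Gamma(s)=\{t:st\in A\}$ form a chain. For an arc $st$, any two $t\overline s$-sets are nested or crossing, so $\mathcal F$ has a unique smallest one, denoted by $M_{t\overline s}$.

Let $\mathcal F_s$ consist of the unions of the connected components of the set system $\{M_{t\overline s}:t\in\Gamma(s)\}$. Two intersecting members of $\mathcal F$ avoiding $s$ have their union in $\mathcal F$. So $\mathcal F_s$ consists of disjoint members of $\mathcal F$, and $\bigcup_s\mathcal F_s$ is $H$-separating. It remains to show that $X\in\mathcal F_s$ and $Y\in\mathcal F_{s'}$ do not cross when $s\ne s'$. We may assume $\Gamma(s)\subseteq\Gamma(s')$.

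Case 1: $s'\notin X$. Each set $M_{t\overline s}$ making up $X$ avoids $s'$, so it contains $M_{t\overline{s'}}$. The latter then avoids $s$, so the two are equal. Thus $X$ lies in a single member of $\mathcal F_{s'}$. Consequently $X\subseteq Y$ or $X\cap Y=\emptyset$.

Case 2: $s'\in X$. Choose $t\in\Gamma(s)$ with $s'\in M_{t\overline s}\subseteq X$. The intersection of $M_{t\overline s}$ and $M_{t\overline{s'}}$ is a $t\overline s$-set smaller than $M_{t\overline s}$, so it is not in $\mathcal F$. Hence these two intersecting sets are neither nested nor crossing, and their union is $V$. Let $Y'\in\mathcal F_{s'}$ contain $M_{t\overline{s'}}$. If $Y=Y'$, then $X\cup Y=V$. Otherwise $Y\subseteq V-Y'\subseteq X$. □

## 4 Orientations

Let $k\ge1$, and let $G=(V,E)$ be a $2k$-edge-connected graph. By [5, Theorem 5.4], the minimum of $\rho(T)$ over the $k$-edge-connected orientations of $G$ equals the maximum of
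$$\sum_{X\in\mathcal F}i(X)+k|\mathcal F|-\Delta|E|-i(T)$$
over the tree-compositions $\mathcal F$. Substituting $2i(X)=\sum_{v\in X}d(v)-d(X)$ turns this expression into
$$k|\mathcal F|+\frac12\Big(d(T)-\sum_{X\in\mathcal F}d(X)\Big).\tag{1}$$
In contrast with Section 2, the tree structure is not needed for this bound to be valid.

**Theorem 4.1.** *Let $G$ be $2k$-edge-connected. The minimum in-degree of $T$ in a $k$-edge-connected orientation of $G$ equals the maximum of (1) over all families $\mathcal F$ of non-empty proper subsets of $V$ in which, for all $s\in S$ and $t\in T$, some member contains exactly one of $s$ and $t$.*

**Proof:** We use the theorem of Mader [6] that every $k$-edge-connected digraph can be built from a single node by two operations. The first is adding an arc, possibly a loop. The second is **pinching** $k$ arcs, that is, subdividing them and identifying the $k$ new nodes.

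**Lemma 4.2.** *For every $k$-edge-connected digraph $D$ there is a digraph $H$ on the same node set $V$ such that, for all $\emptyset\ne X\subsetneq V$,*
$$\rho_H(X)-\delta_H(X)=\rho_D(X)-\delta_D(X)\quad\text{and}\quad\rho_H(X)\le\rho_D(X)-k.$$

**Proof:** Follow Mader's construction of $D$. When an arc is added to $D$, add the same arc to $H$. This preserves both properties.

When arcs are pinched with a new node $z$, add $z$ to $H$ as an isolated node. The value $\rho-\delta$ is unchanged at the old nodes and is zero at $z$, so the equality persists. If $X-z$ is a non-empty proper subset of the old node set, then $\rho_D(X)$ is at least the old in-degree of $X-z$, while $\rho_H(X)=\rho_H(X-z)$. In the remaining cases $X=\{z\}$ and $X=V-z$, we have $\rho_D(X)=k$ and $\rho_H(X)=0$. □

Let $D$ be a $k$-edge-connected orientation of $G$, let $H$ be given by the lemma, and write $d_H=\rho_H+\delta_H$. Applying the inequality to $X$ and to $V-X$ gives $d_H(X)\le d(X)-2k$. Every arc of $H$ between $S$ and $T$ has exactly one end in some member of $\mathcal F$. Therefore
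$$d(T)-2\rho_D(T)=\delta_H(T)-\rho_H(T)\le d_H(T)\le\sum_{X\in\mathcal F}d_H(X)\le\sum_{X\in\mathcal F}\big(d(X)-2k\big).$$
So (1) is at most $\rho_D(T)$. By [5, Theorem 5.4], equality holds for some orientation and some tree-composition. □

For a $k$-edge-connected digraph $D$, let $h_D(X)=\rho_D(X)-k$ for $\emptyset\ne X\subsetneq V$, and let $h_D(\emptyset)=h_D(V)=0$. This is a weight function.

**Theorem 4.3.** *If $D$ is Eulerian and $k$-edge-connected, then $\tau(h_D)\le h_D(\mathcal F)$ for every separating family $\mathcal F$. On the other hand, for all $k,q\ge1$ there are a $k$-edge-connected digraph $D$, a partition $\{S,T\}$ and a separating family $\mathcal F$ with $h_D(\mathcal F)=kq$ and $\tau(h_D)\ge k(2q-1)$.*

**Proof:** If $D$ is Eulerian, then $\rho_D=d/2$, where $d$ refers to the underlying graph. So (1) equals $d(T)/2-h_D(\mathcal F)$. By Theorem 4.1, this is maximized by a tree-composition.

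For the second statement we may take $k=1$, and afterwards replace each arc by $k$ parallel copies. Put $n=2q-1$. Take a directed path $v_0a_1v_1\dots a_nv_n$, a node $r$ and the arc $rv_0$. The pairs
$$\{j,q+j\}\quad(0\le j\le q-1),\qquad\{j,q+j+1\}\quad(0\le j\le q-2)$$
form a spanning tree $P$ on $\{0,\dots,n\}$. For each $e=\{j,j'\}\in P$, add a node $b_e$ with the arcs $v_jb_e$ and $v_{j'}b_e$. Finally, add an arc to $r$ from every other node. The resulting digraph $D$ is strongly connected. Let $S=\{r,a_1,\dots,a_n\}$, and let $T$ consist of the remaining nodes.

The family $\mathcal F$ has three kinds of members.

- The singletons $\{v_i\}$. These have in-degree one.
- For each $e\in P$, the set $Y_e$ formed by $b_e$ and the subpath between its two in-neighbours, ends included. These have in-degree one.
- For $0\le j\le q-1$, the set $X_j$ formed by the nodes of the path not strictly between $v_j$ and $v_{q+j}$, together with all nodes $b_e$ whose two in-neighbours are among them. These have in-degree two.

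Hence $h_D(\mathcal F)=q$.

The singletons separate each $v_i$ from $S$. The set $Y_e$ separates $b_e$ from $r$ and from the nodes $a_i$ outside its subpath. The nodes $a_i$ inside the subpath are separated from $b_e$ by $X_j$ if $e=\{j,q+j\}$, and by $X_j$ or $X_{j+1}$ if $e=\{j,q+j+1\}$. So $\mathcal F$ is separating.

Now reverse all arcs $a_iv_i$. For each $e\in P$ also reverse the arc $v_jb_e$, where $j$ is the end of $e$ farther from $0$ in $P$. In the resulting digraph $D'$, every $v_j$ and every $b_e$ is reachable from $v_0$ along $P$. The arcs $rv_0$ and $v_{i-1}a_i$ and the arcs into $r$ are unchanged, so $D'$ is strongly connected.

Put $x(v)=\rho_D(v)-\rho_{D'}(v)$. Then $\tilde x(X)=\rho_D(X)-\rho_{D'}(X)\le h_D(X)$ for every $X$, so $x\in B(h_D)$. Since $\rho_D(T)=n+1$ and $\rho_{D'}(T)=1$, Theorem 1.2 gives $\tau(h_D)\ge\tilde x(T)=2q-1$. □

## References

[1] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. Monotonicity testing over general poset domains. In *Proceedings of the 34th ACM Symposium on Theory of Computing*, pages 474–483, 2002.

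[2] P. C. Fishburn. Intransitive indifference with unequal indifference intervals. *Journal of Mathematical Psychology*, 7:144–149, 1970.

[3] J. Fox, H. Huang, and B. Sudakov. On graphs decomposable into induced matchings of linear sizes. *Bulletin of the London Mathematical Society*, 49:45–57, 2017.

[4] A. Frank. Orientations of graphs and submodular flows. *Congressus Numerantium*, 113:111–142, 1996.

[5] A. Frank and Cs. Király. Tree-compositions and submodular flows. Technical Report TR-2010-12, Egerváry Research Group, Budapest, 2010.

[6] W. Mader. Konstruktion aller $n$-fach kantenzusammenhängenden Digraphen. *European Journal of Combinatorics*, 3:63–67, 1982.

[7] T. Pitassi and R. Robere. Strongly exponential lower bounds for monotone computation. In *Proceedings of the 49th ACM Symposium on Theory of Computing*, 2017.

[8] A. Potechin. A note on amortized branching program complexity. arXiv:1611.06632, 2016.

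[9] A. A. Razborov. Applications of matrix methods to the theory of lower bounds in computational complexity. *Combinatorica*, 10:81–93, 1990.

[10] A. A. Razborov. On submodular complexity measures. In *Boolean Function Complexity*, London Mathematical Society Lecture Note Series 169, pages 76–83, 1992.

[11] A. Schrijver. Matroids and linking systems. *Journal of Combinatorial Theory, Series B*, 26:349–369, 1979.
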